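# Dispersive, hazard rate and likelihood ratio inequalities for linear combinations of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization inequalities for linear combinations of i.i.d. random variables are available under general log-concavity assumptions for the usual stochastic order. For the dispersive, hazard rate and likelihood ratio orders, the known results concern special laws such as the gamma and the uniform. We extend them to nonparametric classes. Let $f\propto e^{-W}$ be a log-concave density, smooth inside its support and vanishing at every endpoint that is not a mode. If $W'W'''\le 2(W'')^2$, then weak majorization of the logarithms of the weights implies the dispersive order, and also the hazard rate order when the summands are nonnegative. The condition on $W$ is necessary if the dispersive conclusion is to hold for all normalized powers of $f$. The condition on the weights is necessary if it is to hold for all such $f$. A further assumption on $xW'(x)$ gives a likelihood ratio ordering. All three results apply to every log-concave generalized gamma law, with the best possible transforms of the weights. The main tool is a refinement of Efron's monotonicity theorem.

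## 1. Introduction

The lifetime of a standby system and the loss on a portfolio both have the form
$$S_{\mathbf a}=\sum_{i=1}^n a_iX_i,\qquad \mathbf a\in(0,\infty)^n,$$
with independent $X_i$. The law of such a sum is rarely explicit, so one looks for conditions on two weight vectors under which $S_{\mathbf a}$ and $S_{\mathbf b}$ can be compared.

For the usual stochastic order there is a general theory, begun by Karlin and Rinott [6]. Yu [21] showed that if the $X_i$ are i.i.d. and positive, and $\log X_i$ has a log-concave density, then
$$\log\mathbf a\succeq_{\rm m}\log\mathbf b\quad\Longrightarrow\quad S_{\mathbf a}\ge_{\rm st}S_{\mathbf b}. \tag{1.1}$$
Functions act on vectors coordinatewise, and the orders are defined in Section 2. Xu and Hu [20] allowed the summands to have different laws. Pan, Xu and Hu [15] placed these results in one framework, in which the weights are $\phi(x_i)$ and $\mathbf x$ is ordered by majorization. They also raised the question of the best transform $\phi$ ([15], Remark 3.10).

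Comparisons of failure rates, spreads and densities have been obtained one family at a time. For gamma summands of shape at least one,
$$\log\mathbf a\succeq_{\rm w}\log\mathbf b\quad\Longrightarrow\quad S_{\mathbf a}\ge_{\rm disp}S_{\mathbf b}, \tag{1.2}$$
and the hazard rate order holds as well. This is due to Khaledi and Kochar [9], following work on the exponential law by Bon and Păltănea [3] and Kochar and Ma [10]. Implication (1.2) also holds for uniform summands [8]. For the same gamma laws, Korwar [11] extended a theorem of Boland, El-Neweihi and Proschan [2] by proving
$$\mathbf a^{-1}\succeq_{\rm m}\mathbf b^{-1}\quad\Longrightarrow\quad S_{\mathbf a}\ge_{\rm lr}S_{\mathbf b}. \tag{1.3}$$
We know of no earlier version of (1.2) or (1.3) under a general shape condition, nor of one for Weibull summands. The hypothesis of (1.1) does not suffice for (1.2), even if $X_i$ is itself log-concave (Remark 4.4).

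This paper supplies the missing condition. We introduce a class $\mathscr D$ of log-concave densities $f\propto e^{-W}$. If $f$ is smooth inside its support and vanishes at each endpoint that is not a mode, membership means that
$$W'\,W'''\le 2\,(W'')^2. \tag{1.4}$$
Our results for i.i.d. summands are as follows.

* Implication (1.2) holds for every $f\in\mathscr D$ and every $n$. For nonnegative summands the hazard rate order holds too (Theorem 4.1).
* Both hypotheses are exact. A log-concave $f$ belongs to $\mathscr D$ if and only if (1.2) holds for all normalized powers of $f$. Two weight vectors give the dispersive order for all $f\in\mathscr D$ if and only if $\log\mathbf a\succeq_{\rm w}\log\mathbf b$ (Theorem 4.3).
* Suppose that $f\in\mathscr D$ has support $[0,\infty)$ and is smooth inside it, and that $xW'(x)$ is increasing, convex in $x$ and concave in $x^p$. Then (1.3) holds with the power $-p$ in place of $-1$ (Theorem 4.6).

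The class $\mathscr D$ contains all log-concave Weibull, generalized gamma, beta and exponential power laws.

The proofs rest on a result about two independent log-concave variables $U$ and $V$. Efron [4] showed that $\mathsf E[U\mid U+V=s]$ increases with $s$. We show that its slope is at least $1/2$ everywhere whenever this is true of the conditional *mode*. Section 3 proves this result, Section 4 treats i.i.d. summands, and Section 5 treats summands with different laws.

## 2. Preliminaries

Throughout, "increasing" means nondecreasing, and a random variable is called log-concave if it has a log-concave density.

**Definition 2.1.** Let $X$ and $Y$ have densities $f_X,f_Y$, survival functions $\bar F_X,\bar F_Y$ and quantile functions $Q_X,Q_Y$. We write

* $X\le_{\rm st}Y$ if $\bar F_X\le\bar F_Y$;
* $X\le_{\rm hr}Y$ if $\bar F_Y/\bar F_X$ is increasing;
* $X\le_{\rm lr}Y$ if $f_Y/f_X$ is increasing;
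* $X\le_{\rm disp}Y$ if $Q_Y-Q_X$ is increasing on $(0,1)$.

See [19] for these orders. Let $x_{[1]}\ge\dots\ge x_{[n]}$ denote the coordinates of $\mathbf x$ in decreasing order.

**Definition 2.2.** For $\mathbf x,\mathbf y\in\mathbb R^n$ we write

* $\mathbf x\succeq_{\rm w}\mathbf y$ if $\sum_{i\le k}x_{[i]}\ge\sum_{i\le k}y_{[i]}$ for all $k$;
* $\mathbf x\succeq^{\rm w}\mathbf y$ if $-\mathbf x\succeq_{\rm w}-\mathbf y$;
* $\mathbf x\succeq_{\rm m}\mathbf y$ if both relations hold.

A *transfer* on a decreasing vector adds some $t>0$ to coordinate $i$ and subtracts $t$ from a coordinate $j>i$. The next two lemmas are standard.

**Lemma 2.3** ([13], 5.A.9 and the proof of 2.B.1). *Let $\mathbf x\succeq_{\rm w}\mathbf y$ be decreasing vectors. One can pass from $\mathbf y$ to $\mathbf x$ through decreasing vectors by first raising some coordinates and then making finitely many transfers. For $\succeq^{\rm w}$ the same holds with lowering in place of raising, and all the vectors are positive if $\mathbf x$ and $\mathbf y$ are.*

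**Lemma 2.4.**

1. *Sums of independent log-concave variables are log-concave, and log-concave variables have increasing hazard rates.*
2. ([12], [7]) *The orders $\le_{\rm disp}$ and $\le_{\rm lr}$ are preserved when an independent log-concave variable is added to both sides.*
3. ([4]) *If $U,V$ are independent and log-concave and $g$ is increasing, then $\mathsf E[g(U)\mid U+V=s]$ is increasing in $s$.*

We always take the upper semicontinuous version of a log-concave density $f$. Its *potential* is $W=-\log(f/\max f)$. The conjugate $W^*(\lambda)=\sup_x\{\lambda x-W(x)\}$ is finite near $0$. For $r\ge0$ write
$$\{W\le r\}=[x_-(r),x_+(r)].$$
The functions $x_+$ and $-x_-$ are continuous, increasing and concave. Let $d_+$ and $d_-$ be their right derivatives on $(0,\infty)$, and put
$$I_\pm(\lambda)=\operatorname{Leb}\{r>0:\lambda d_\pm(r)>1\}\in[0,\infty],\qquad\lambda>0 .$$

**Definition 2.5.** A log-concave density belongs to $\mathscr D$ if each of $d_+$ and $d_-$ is either identically zero, or positive and log-convex on $(0,\infty)$.

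The class is invariant under affine changes of the variable. It is also invariant under passage to the normalized powers $f_N\propto f^N$, $N>0$, since this replaces $x_\pm(r)$ by $x_\pm(r/N)$.

**Definition 2.6.** Let $U,V$ be log-concave with potentials $A,B$. We write $V\le_{\rm sc}U$ if
$$A^*=B^*+\kappa$$
for a lower semicontinuous convex function $\kappa:\mathbb R\to(-\infty,\infty]$.

This says that the density of $U$ is a sup-convolution of the density of $V$ with a log-concave function. It is the functional form of the Minkowski summand relation of convex geometry ([18], Section 3.2). The relation is transitive, and it is preserved when both variables are multiplied by the same positive constant.

**Lemma 2.7.** *Let $X$ have a log-concave density $f$ with potential $W$.*

1. *$f\in\mathscr D$ if and only if both functions $t\mapsto I_\pm(e^t)$ are convex.*
2. *Suppose that $f$ tends to zero at each endpoint of its support that is not a mode, and that $W$ is $C^3$ inside the support away from the modes. Then $f\in\mathscr D$ if and only if $1/|W'|$ is convex on each side of the set of modes. This is equivalent to (1.4) there.*
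3. *If $f\in\mathscr D$ and $a\ge b>0$, then $bX\le_{\rm sc}aX$.*

**Proof.** (1) Let $\rho=-\log d_\pm$, an increasing function with values in $(-\infty,\infty]$, and let $J(t)=I_\pm(e^t)$. Then
$$J(t)=\inf\{r>0:\rho(r)\ge t\},\qquad \rho(r-)=\sup\{t:J(t)<r\}.$$
By the first formula, $J$ is convex if $\rho$ is concave or identically infinite. By the second, convexity of $J$ makes $\rho(r-)$ concave on $(0,\infty)$. It is then either identically infinite or finite and continuous, and in both cases it equals $\rho$.

(2) If the right endpoint is a mode, then $d_+\equiv0$. Otherwise $x_+$ is the inverse of $W$ to the right of the modes. Hence $d_+=1/W'(x_+)$ and $(\log d_+)'=(1/W')'(x_+)$, so $d_+$ is log-convex exactly when $1/W'$ is convex there. The left side is symmetric. Finally,
$$(1/|W'|)''=\{2(W'')^2-W'W'''\}/|W'|^3 .$$

(3) Assume $a>b$. Put $\kappa(\lambda)=W^*(a\lambda)-W^*(b\lambda)$ where the first term is finite, and $\kappa=\infty$ elsewhere. This function is lower semicontinuous, since $W^*(b\,\cdot)$ is finite and continuous on the closure of the domain of $W^*(a\,\cdot)$. For $\lambda>0$,
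$$W^*(\lambda)=\sup_{r\ge0}\{\lambda x_+(r)-r\}=\lambda x_+(0)+\int_0^\infty(\lambda d_+(r)-1)_+\,dr .$$
If $W^*(a\lambda)<\infty$, then $I_+(a\mu)<\infty$ for $\mu<\lambda$, and
$$\kappa(\lambda)=(a-b)x_+(0)\lambda+\int_{(0,\lambda)}\Big(\frac\lambda\mu-1\Big)\,d\{I_+(a\mu)-I_+(b\mu)\}.$$
The integrator is increasing by (1). So $\kappa$ is convex on $[0,\infty)$, with right slope at least $(a-b)x_+(0)$ at the origin. In the same way it is convex on $(-\infty,0]$, with left slope at most $(a-b)x_-(0)$ at the origin. Hence $\kappa$ is convex. ∎

## 3. A refinement of Efron's theorem

Given $U+V=s$, the variables $U$ and $V$ move in opposite directions. The following lemma couples their conditional laws differently, so that the difference increases with $s$. It uses the familiar representation of a density as a mixture of uniform laws on its level sets, as in slice sampling [14].

**Lemma 3.1.** *Let $U,V$ be independent, with potentials $A,B$ whose derivatives are increasing bi-Lipschitz bijections of $\mathbb R$. Suppose that $w=(A')^{-1}-(B')^{-1}$ is increasing. Then there are random variables $U_s$ and $\Delta_s$, $s\in\mathbb R$, on one probability space such that*

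1. *$U_s$ has the law of $U$ given $U+V=s$;*
2. *$U_s-\Delta_s$ has the law of $V$ given $U+V=s$;*
3. *$U_s$ and $\Delta_s$ are increasing in $s$.*

*If $w\ge0$, then also $\Delta_s\ge0$.*

**Proof.** *Step 1: matching chords.* For $x<y$, the map $d\mapsto B(y-d)-B(x-d)$ is a decreasing bijection of $\mathbb R$ with negative derivative. So the equation
$$B(y-\delta)-B(x-\delta)=A(y)-A(x) \tag{3.1}$$
defines a $C^1$ function $\delta=\delta(x,y)$.

The function $z\mapsto B'(z-\delta)-A'(z)$ has integral zero over $[x,y]$. It has the same sign as
$$z-\delta-(B')^{-1}(A'(z))=w(A'(z))-\delta,$$
which is increasing in $z$. It must therefore be nonpositive at $x$ and nonnegative at $y$. This gives $\delta\ge w(A'(x))$ and
$$B'(x-\delta)\le A'(x)<A'(y)\le B'(y-\delta). \tag{3.2}$$
Differentiating (3.1), we obtain
$$\partial_x\delta=\frac{A'(x)-B'(x-\delta)}{B'(y-\delta)-B'(x-\delta)}\ge0,\qquad
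\partial_y\delta=\frac{B'(y-\delta)-A'(y)}{B'(y-\delta)-B'(x-\delta)}\ge0. \tag{3.3}$$

*Step 2: the coupling.* The conditional density of $U$ is
$$p_s(z)\propto\exp\{-A(z)-B(s-z)\}.$$
It is strictly log-concave. Let $m(s)$ be its mode, and put
$$H(s,y)=\int\big(p_s(z)-p_s(y)\big)_+\,dz .$$
As $y$ moves away from $m(s)$ in either direction, $H(s,y)$ increases strictly from $0$ to $1$. For $\xi\in(0,1)$, let
$$x(s,\xi)<m(s)<y(s,\xi)$$
be the two solutions of $H(s,\cdot)=\xi$. The density $p_s$ takes the same value at both points, that is, $A(y)-A(x)=B(s-x)-B(s-y)$. Comparison with (3.1) gives
$$\delta(x,y)=x+y-s. \tag{3.4}$$

Take $\xi,\eta$ independent and uniform on $(0,1)$, and set
$$U_s=(1-\eta)\,x(s,\xi)+\eta\,y(s,\xi),\qquad \Delta_s=\delta\big(x(s,\xi),y(s,\xi)\big).$$
For a point chosen uniformly from the region under the graph of $p_s$, the area of the part of the region above its height is uniform on $(0,1)$. Given the height, the abscissa is uniform on the corresponding level interval. This proves (1).

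By (3.4), $[s-y,s-x]=[x-\delta,y-\delta]$. So $s-U_s$ and $U_s-\Delta_s$ have the same law given $\xi$, which proves (2). If $w\ge0$, then $\Delta_s\ge0$ by Step 1. In view of (3.3), it remains to show that $x(s,\xi)$ and $y(s,\xi)$ increase with $s$.

*Step 3: the right endpoint.* On the open set $\{y>m(s)\}$ the function $H$ is $C^1$, by dominated convergence, and $\partial_yH>0$. By the implicit function theorem it suffices to prove $\partial_sH\le0$ there.

Fix such a point $(s,y)$, and let $x<y$ satisfy $p_s(x)=p_s(y)$. Define
$$q(z)=\frac{p_s(z)}{p_s(y)},\qquad \alpha(z)=A'(z)-B'(s-y),\qquad \beta(z)=B'(s-z)-B'(s-y).$$
Then
$$q(x)=q(y)=1,\qquad q'=(\beta-\alpha)q,\qquad \partial_sq=-\beta q .$$
The function $\beta$ is decreasing and vanishes at $y$. The function $\alpha$ is increasing, and $\alpha(x)\ge0$ by (3.2) and (3.4). Put
$$L=\int_{-\infty}^xq,\qquad G=\int_x^y(q-1),\qquad Z=\int_{\mathbb R}q,\qquad J=\int_x^y\beta q=\int_x^y\alpha q .$$
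The last two integrals agree because $q(x)=q(y)$. We have $H=G/Z$ and $\partial_sG=-J$.

Since $\beta\le0$ to the right of $y$, and $\int_{-\infty}^xq'=1$,
$$-\partial_sZ\le J+\int_{-\infty}^x\beta q=J+1+\int_{-\infty}^x\alpha q\le J+1+\alpha(x)L. \tag{3.5}$$
On $[x,y]$ both $\alpha$ and $\beta$ are nonnegative, so there $q(z)-1=\int_x^z(\beta-\alpha)q\le J$. Hence
$$G\le J(y-x),\qquad\text{and also}\qquad \alpha(x)G\le\alpha(x)\int_x^yq\le J. \tag{3.6}$$
Multiplying (3.5) by $G$ and using (3.6),
$$-G\,\partial_sZ\le J\{G+(y-x)+L\}=J\int_{-\infty}^yq\le JZ .$$
Thus $Z^2\partial_sH=-JZ-G\,\partial_sZ\le0$.

*Step 4: the left endpoint.* The pair $(-U,-V)$ satisfies the hypotheses, with $-w(-\lambda)$ in place of $w(\lambda)$. Its right endpoint at the sum $-s$ is $-x(s,\xi)$. By Step 3, $x(s,\xi)$ increases with $s$. ∎

We now remove the regularity assumptions. Conditional expectations are computed from the density $p_s$, for $s$ in the interior of the support of $U+V$.

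**Theorem 3.2.** *Let $U,V$ be independent and log-concave, with $V\le_{\rm sc}U$.*

1. *$\mathsf E[U-V\mid U+V=s]$ is increasing in $s$.*
2. *If both supports have left endpoint $0$, then $\mathsf E[g(U)-g(V)\mid U+V=s]$ is increasing in $s$ for every increasing convex $g:[0,\infty)\to\mathbb R$.*

**Proof.** Write $A^*=B^*+\kappa$. In case (1), take $g(x)=x$.

In case (2), both $A^*(\lambda)/\lambda$ and $B^*(\lambda)/\lambda$ tend to $0$ as $\lambda\to-\infty$. So does $\kappa(\lambda)/\lambda$, and the convex function $\kappa$ is therefore increasing. When two values $s_1<s_2$ are compared, only the restriction of $g$ to $[0,s_2]$ matters. We may thus assume that $g$ is increasing, convex and Lipschitz on $\mathbb R$.

For a proper lower semicontinuous convex function $K$, let
$$M_\varepsilon K(\lambda)=\inf_\mu\{K(\mu)+(\lambda-\mu)^2/(2\varepsilon)\}$$
be its Moreau envelope. It is convex, has a Lipschitz derivative, and increases to $K$ as $\varepsilon\downarrow0$. It is an increasing function if $K$ is. Define convex functions $A_\varepsilon,B_\varepsilon$ by
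$$B_\varepsilon^*(\lambda)=M_\varepsilon B^*(\lambda)+\varepsilon\lambda^2/2,\qquad A_\varepsilon^*=B_\varepsilon^*+M_\varepsilon\kappa .$$
Up to additive constants, these are potentials to which Lemma 3.1 applies, with $w=(M_\varepsilon\kappa)'$. In case (2), $w\ge0$.

For these potentials the conditional expectation in question equals
$$\mathsf E[g(U_s)-g(U_s-\Delta_s)].$$
In case (1) this is $\mathsf E\Delta_s$. In case (2), the function $g(u)-g(u-d)$ is increasing in both variables on $\mathbb R\times[0,\infty)$. In either case the expectation increases with $s$.

As $\varepsilon\downarrow0$, we have $A_\varepsilon^*\to A^*$ and $B_\varepsilon^*\to B^*$ pointwise, and the limits are finite near $0$. Such convergence passes to the conjugates, except possibly at the endpoints of their domains ([16], Theorems 7.17 and 11.34). So $A_\varepsilon\to A$ and $B_\varepsilon\to B$ almost everywhere.

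For $\varepsilon\le1$, the conjugates are uniformly bounded above at $\pm\lambda_0$, for some $\lambda_0>0$. Hence $A_\varepsilon(z)$ and $B_\varepsilon(z)$ are at least $\lambda_0|z|-C$. By dominated convergence the conditional expectations converge, and monotonicity is preserved. ∎

**Remark 3.3.** In the setting of Lemma 3.1, the conditional mode satisfies $2m(s)-s=w(\lambda)$, where $s=(A')^{-1}(\lambda)+(B')^{-1}(\lambda)$. So $V\le_{\rm sc}U$ says exactly that $m(s)-s/2$ is increasing, and Theorem 3.2(1) transfers this property from the mode to the mean. Other quantitative forms of Efron's theorem were obtained by Saumard and Wellner [17].

**Lemma 3.4.** *Let $U,V$ be independent with densities in $\mathscr D$, and let $V\le_{\rm sc}U$. Then*
$$U+V\le_{\rm disp}e^tU+e^{-t}V\qquad\text{for all }t>0 .$$

**Proof.** Let $T_\tau=e^\tau U+e^{-\tau}V$, with quantile function $Q_\tau$ and distribution function
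$$F(\tau,s)=\int F_U(e^{-\tau}s-e^{-2\tau}v)f_V(v)\,dv .$$
The density $f_U$ is bounded and has at most two discontinuities. By dominated convergence $F$ is $C^1$, and inside the support
$$\partial_\tau F=-k_\tau(s)\,\partial_sF,\qquad k_\tau(s)=\mathsf E[e^\tau U-e^{-\tau}V\mid T_\tau=s].$$
There $\partial_sF>0$, so $\partial_\tau Q_\tau(u)=k_\tau(Q_\tau(u))$. This is the usual formula for the derivative of a quantile [5].

For $\tau\ge0$, Lemma 2.7(3) gives
$$e^{-\tau}V\le_{\rm sc}V\le_{\rm sc}U\le_{\rm sc}e^\tau U.$$
By Theorem 3.2, $k_\tau$ is increasing. Hence $Q_t(u)-Q_0(u)=\int_0^tk_\tau(Q_\tau(u))\,d\tau$ is increasing in $u$. ∎

## 4. i.i.d. random variables

In this section $X_1,\dots,X_n$ are i.i.d. and $\mathbf a,\mathbf b\in(0,\infty)^n$. We write $f_{\mathbf a}$ and $Q_{\mathbf a}$ for the density and quantile function of $S_{\mathbf a}$.

**Theorem 4.1.** *Let the $X_i$ have a density in $\mathscr D$. If $\log\mathbf a\succeq_{\rm w}\log\mathbf b$, then*
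$$\sum_{i=1}^na_iX_i\ \ge_{\rm disp}\ \sum_{i=1}^nb_iX_i .$$
*If the $X_i$ are nonnegative, the same inequality holds in the hazard rate order.*

**Proof.** Apply Lemma 2.3 to the logarithms of the ordered weights. Raising one weight increases the corresponding summand in the dispersive order.

A transfer replaces $c_iX_i+c_jX_j$, where $c_i\ge c_j$, by $e^tc_iX_i+e^{-t}c_jX_j$. By Lemma 2.7(3), $c_jX_j\le_{\rm sc}c_iX_i$. So a transfer is also an increase in the dispersive order, by Lemma 3.4. In both cases Lemma 2.4 allows us to add the remaining summands. This proves the first assertion.

The second follows by the argument of Bagai and Kochar [1]. Let $l\ge0$ be the left endpoint of the support of $X_1$. The hypothesis implies $\sum a_i\ge\sum b_i$, so
$$Q_{\mathbf a}(0+)-Q_{\mathbf b}(0+)=l\sum_i(a_i-b_i)\ge0 .$$
The dispersive order then gives $Q_{\mathbf a}\ge Q_{\mathbf b}$ and $f_{\mathbf a}\circ Q_{\mathbf a}\le f_{\mathbf b}\circ Q_{\mathbf b}$.

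Let $r_{\mathbf a},r_{\mathbf b}$ be the hazard rates, which are increasing. If $s=Q_{\mathbf a}(u)$ lies below the right endpoint of $S_{\mathbf b}$, then
$$r_{\mathbf a}(s)=\frac{f_{\mathbf a}(Q_{\mathbf a}(u))}{1-u}\le\frac{f_{\mathbf b}(Q_{\mathbf b}(u))}{1-u}=r_{\mathbf b}(Q_{\mathbf b}(u))\le r_{\mathbf b}(s).$$
Below the support of $S_{\mathbf a}$ we have $r_{\mathbf a}=0$. Hence $S_{\mathbf a}\ge_{\rm hr}S_{\mathbf b}$. ∎

Both converse statements come from one lemma about high powers of the density.

**Lemma 4.2.** *Let $f$ be log-concave. Suppose that, for arbitrarily large $N$, $S_{\mathbf a}\ge_{\rm disp}S_{\mathbf b}$ when the $X_i$ have density $f_N\propto f^N$. Then, for both signs,*
$$\sum_{i=1}^nI_\pm(a_i\lambda)\ge\sum_{i=1}^nI_\pm(b_i\lambda)\qquad\text{for all }\lambda>0. \tag{4.1}$$

**Proof.** For $r>0$, the set $K_r=\{\mathbf x:\sum W(x_i)\le r\}$ is compact and convex, with nonempty interior. Put
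$$R_{\mathbf a}(r)=\max_{\mathbf x\in K_r}\sum_i a_ix_i=\max\Big\{\sum_ia_ix_+(r_i):r_i\ge0,\ \sum_ir_i=r\Big\}.$$
Let $D_{\mathbf a}$ be the decreasing rearrangement on $(0,\infty)$ of the function $(i,\rho)\mapsto a_id_+(\rho)$ on $\{1,\dots,n\}\times(0,\infty)$. Since $d_+$ is decreasing,
$$R_{\mathbf a}(r)=x_+(0)\sum_ia_i+\int_0^rD_{\mathbf a},\qquad \operatorname{Leb}\{\lambda D_{\mathbf a}>1\}=\sum_iI_+(a_i\lambda). \tag{4.2}$$

We claim that, under $f_N$,
$$Q_{\mathbf a}(1-e^{-Nr})\longrightarrow R_{\mathbf a}(r)\qquad(N\to\infty). \tag{4.3}$$
Let $Z_N=\int e^{-NW}$. For $N\ge1$ and $\varepsilon>0$,
$$e^{-N\varepsilon}\{x_+(\varepsilon)-x_-(\varepsilon)\}\le Z_N\le Z_1,$$
so $\log Z_N=o(N)$. If $r'>r$, then for large $N$,
$$\mathsf P\big(S_{\mathbf a}>R_{\mathbf a}(r')\big)\le\mathsf P(\mathbf X\notin K_{r'})\le e^{-(N-1)r'}(Z_1/Z_N)^n<e^{-Nr}.$$
If $0<r'<r$ and $s<R_{\mathbf a}(r')$, the set $K_{r'}\cap\{\sum a_ix_i>s\}$ has volume $v>0$. So for large $N$,
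$$\mathsf P(S_{\mathbf a}>s)\ge v\,e^{-Nr'}Z_1^{-n}>e^{-Nr}.$$
Since $R_{\mathbf a}$ is continuous, (4.3) follows.

By (4.3) and the hypothesis, $R_{\mathbf a}-R_{\mathbf b}$ is increasing. Hence $D_{\mathbf a}\ge D_{\mathbf b}$ almost everywhere, and (4.2) gives (4.1) for $I_+$. For $I_-$, replace each $X_i$ by $-X_i$, which preserves the dispersive order. ∎

**Theorem 4.3.**

**(i)** *For a log-concave density $f$, the following are equivalent.*

* *(a) $f\in\mathscr D$.*
* *(b) Implication (1.2) holds under $f_N$ for every $N>0$ and every $n$.*
* *(c) For each $c>1$, there are arbitrarily large $N$ such that $X_1+X_2\le_{\rm disp}cX_1+c^{-1}X_2$ under $f_N$.*

**(ii)** *For $\mathbf a,\mathbf b\in(0,\infty)^n$, the following are equivalent.*

* *(a) $\log\mathbf a\succeq_{\rm w}\log\mathbf b$.*
* *(b) $S_{\mathbf a}\ge_{\rm disp}S_{\mathbf b}$ for every density in $\mathscr D$.*
* *(c) $S_{\mathbf a}\ge_{\rm disp}S_{\mathbf b}$ for each of the densities $(N+1)x^N$ on $(0,1)$, $N=1,2,\dots$.*

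**Proof.** In both parts, (a) implies (b) by Theorem 4.1.

(i) Clearly (b) implies (c). Assume (c), and let $J(t)=I_\pm(e^t)$. Lemma 4.2 gives
$$J(t+h)+J(t-h)\ge2J(t)\qquad\text{for all }t\in\mathbb R,\ h>0.$$
An increasing midpoint convex function with values in $[0,\infty]$ is convex. So $f\in\mathscr D$ by Lemma 2.7(1).

(ii) For $f(x)=2x$ on $(0,1)$ we have $d_+\equiv0$ and $d_-(r)=e^{-r}$. Thus $f$ and its powers lie in $\mathscr D$, and (b) implies (c). Also $I_-(\lambda)=(\log\lambda)_+$. Under (c), Lemma 4.2 gives
$$\sum_i(\log a_i-t)_+\ge\sum_i(\log b_i-t)_+\qquad\text{for all }t\in\mathbb R,$$
which is equivalent to (a). ∎

**Remark 4.4.** Let $f(x)\propto e^{-x}$ on $(0,1)$. Under each $f_N$, both $X_i$ and $\log X_i$ are log-concave, so (1.1) applies. Here $I_+(\lambda)=1_{\{\lambda>1\}}$, and (4.1) forces $a_{[i]}\ge b_{[i]}$ for every $i$. These two log-concavity assumptions therefore yield no dispersive comparison beyond the coordinatewise one, whatever transform of the weights is used.

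The hazard rate analogue of (1.1) fails as well. Take $\mathbf a=(c,1/c)$ and $\mathbf b=(1,1)$, with $1<c<2$. For $c<s<2$, (4.3) gives
$$\frac1N\log\frac{\mathsf P(S_{\mathbf a}>s)}{\mathsf P(S_{\mathbf b}>s)}\longrightarrow s-1-c(s-c),$$
and the limit is strictly decreasing in $s$.

**Remark 4.5.** The necessity in Theorem 4.3(i) concerns the dispersive order and the whole family of powers of $f$. We do not claim it for a single density, or for the hazard rate order. By Lemma 2.4, implication (1.2) also holds for every convolution of densities from $\mathscr D$.

We turn to the likelihood ratio order. Here the transform of the weights depends on the law.

**Theorem 4.6.** *Let the $X_i$ have a density in $\mathscr D$ with support $[0,\infty)$, and let $W$ be $C^2$ on $(0,\infty)$. Put $h(x)=xW'(x)$. Suppose that $h'$ is nonnegative and increasing, and that $x^{1-p}h'(x)$ is decreasing for some $p\ge1$. Then*
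$$\mathbf a^{-p}\succeq^{\rm w}\mathbf b^{-p}\quad\Longrightarrow\quad\sum_{i=1}^na_iX_i\ \ge_{\rm lr}\ \sum_{i=1}^nb_iX_i .$$

**Proof.** Let $f(\cdot\,;\theta)$ be the density of $\theta^{-1/p}X_1$. Then
$$\partial_\theta\log f(x;\theta)=\frac1p\Big\{\frac1\theta-g_\theta(x)\Big\},\qquad g_\theta(x)=\frac{h(\theta^{1/p}x)}{\theta}. \tag{4.4}$$
Each $g_\theta$ is increasing and convex, and it extends continuously to $0$. With $y=\theta^{1/p}x$ we have
$$g_\theta'(x)=x^{p-1}\,y^{1-p}h'(y).$$
So $g_{\theta_1}-g_{\theta_2}$ is increasing whenever $\theta_1\le\theta_2$.

By Lemmas 2.3 and 2.4, it suffices to treat the lowering of one parameter and a transfer between two. Lowering $\theta$ is an increase in the likelihood ratio order, by (4.4).

For a transfer, let the parameters $0<\theta_1\le\theta_2$ move with velocities $-1$ and $+1$ in a variable $t$. Put $U=\theta_1^{-1/p}X_1$ and $V=\theta_2^{-1/p}X_2$, and let $\varphi_t$ be the density of $U+V$. The integrand of the convolution over $[0,s]$ has a $t$-derivative that is bounded, locally uniformly in $t$. So (4.4) gives
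$$\begin{aligned}
p\,\partial_t\log\varphi_t(s)=\frac1{\theta_2}-\frac1{\theta_1}
&+\mathsf E\big[(g_{\theta_1}-g_{\theta_2})(U)\mid U+V=s\big]\\
&+\mathsf E\big[g_{\theta_2}(U)-g_{\theta_2}(V)\mid U+V=s\big].
\end{aligned}$$
The first expectation increases with $s$ by Lemma 2.4(3). The second does so by Lemma 2.7(3) and Theorem 3.2(2). Integrating in $t$ shows that $\varphi_t/\varphi_0$ is increasing. ∎

The generalized gamma family is the concluding example of [15]. For its log-concave members all three orders hold, and the question of the best transform has a complete answer.

**Corollary 4.7.** *Let the $X_i$ have density proportional to $x^{\gamma-1}e^{-x^p}$ on $(0,\infty)$, where $\gamma\ge1$ and $p\ge1$. Then*
$$\log\mathbf a\succeq_{\rm w}\log\mathbf b\quad\Longrightarrow\quad S_{\mathbf a}\ge_{\rm disp}S_{\mathbf b}\ \text{ and }\ S_{\mathbf a}\ge_{\rm hr}S_{\mathbf b}, \tag{4.5}$$
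$$\mathbf a^{-p}\succeq^{\rm w}\mathbf b^{-p}\quad\Longrightarrow\quad S_{\mathbf a}\ge_{\rm lr}S_{\mathbf b}. \tag{4.6}$$
*These transforms are the best possible in the following sense. Let $\phi$ be positive and continuous on an interval. Suppose that, for $n=2$, $\mathbf x\succeq_{\rm m}\mathbf y$ implies $S_{\phi(\mathbf x)}\ge S_{\phi(\mathbf y)}$ in one of the three orders. Then, for every $n$, all pairs $\mathbf a=\phi(\mathbf x)$, $\mathbf b=\phi(\mathbf y)$ with $\mathbf x\succeq_{\rm m}\mathbf y$ satisfy the corresponding hypothesis in (4.5) or (4.6).*

**Proof.** If $\gamma=1$, the mode is $0$ and $1/W'\propto x^{1-p}$ is convex. If $\gamma>1$, rescale so that the mode is $1$. Then $1/|W'|$ is proportional to
$$\frac{x}{|x^p-1|}=\begin{cases}\sum_{k\ge0}x^{1+kp},&0<x<1,\\[2pt] \sum_{k\ge1}x^{1-kp},&x>1,\end{cases}$$
and every term is convex. So the density belongs to $\mathscr D$. Also $h'(x)\propto x^{p-1}$. Theorems 4.1 and 4.6 give (4.5) and (4.6).

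For optimality, let $(D_1,\dots,D_n)$ have the Dirichlet law with all parameters equal to $\gamma$. Then
$$f_{\mathbf a}(s)=C\,s^{n\gamma-1}\prod_ia_i^{-\gamma}\;\mathsf E\exp\Big(-s^p\sum_ia_i^{-p}D_i^p\Big),$$
where $C$ does not depend on $\mathbf a$. As $s\downarrow0$,
$$\frac{f_{\mathbf a}(s)}{f_{\mathbf b}(s)}=\prod_i\Big(\frac{b_i}{a_i}\Big)^\gamma\Big\{1-s^p\,\mathsf E[D_1^p]\sum_i(a_i^{-p}-b_i^{-p})+o(s^p)\Big\}.$$
Both supports start at $0$, so the dispersive and hazard rate orders each imply the usual stochastic order. They therefore force $\prod a_i\ge\prod b_i$. The likelihood ratio order forces $\sum a_i^{-p}\le\sum b_i^{-p}$.

Take $n=2$ and $y_1=y_2$. It follows that $\log\phi$ is convex in the first two cases, and that $\phi^{-p}$ is concave in the third. A convex function carries $\succeq_{\rm m}$ into $\succeq_{\rm w}$, and a concave function carries it into $\succeq^{\rm w}$ ([13], 5.A.1). ∎

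The case $p=1$ recovers the gamma results of [9] and [11], and $\gamma=p$ gives the Weibull law. Taking equal weights in Theorem 4.1 gives bounds in terms of an unweighted sum.

**Corollary 4.8.** *Let the $X_i$ have a density in $\mathscr D$, and put $T=(a_1\cdots a_n)^{1/n}\sum_iX_i$. Then, for every $\varepsilon>0$,*
$$\sup_x\mathsf P(x\le S_{\mathbf a}\le x+\varepsilon)\le\sup_x\mathsf P(x\le T\le x+\varepsilon).$$
*If the $X_i$ are nonnegative, then also $T\le_{\rm hr}S_{\mathbf a}$.*

**Proof.** Theorem 4.1 gives the hazard rate order and $T\le_{\rm disp}S_{\mathbf a}$. By the latter, any two quantiles of $T$ are at most as far apart as the corresponding quantiles of $S_{\mathbf a}$. ∎

## 5. Non-i.i.d. random variables

In [15] and [20], summands with different laws are arranged in the likelihood ratio order. For dispersive comparisons the order $\le_{\rm sc}$ plays this role.

**Theorem 5.1.** *Let $X_1,\dots,X_n$ be independent with densities in $\mathscr D$, and suppose that*
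$$X_1\ge_{\rm sc}X_2\ge_{\rm sc}\dots\ge_{\rm sc}X_n .$$
*If $\mathbf a,\mathbf b\in(0,\infty)^n$ and $\log\mathbf a\succeq_{\rm w}\log\mathbf b$, then*
$$\sum_{i=1}^na_{[i]}X_i\ \ge_{\rm disp}\ \sum_{i=1}^nb_{[i]}X_i .$$
*If every support has left endpoint $0$, the same inequality holds in the hazard rate order.*

**Proof.** Apply Lemma 2.3 to the logarithms of the ordered weights. Raising a weight is handled as in Theorem 4.1. All intermediate weight vectors $\mathbf c$ are decreasing. So at a transfer between $i<j$,
$$c_jX_j\le_{\rm sc}c_jX_i\le_{\rm sc}c_iX_i ,$$
by the hypothesis and Lemma 2.7(3). By Lemmas 3.4 and 2.4, the transfer increases the sum in the dispersive order.

If the supports start at $0$, both quantile functions vanish at $0+$. The hazard rate argument in the proof of Theorem 4.1 then applies unchanged. ∎

We close with further laws covered by the results.

**Example 5.2.** The following densities belong to $\mathscr D$. For the first, $d_\pm\equiv0$. For the others we use Lemma 2.7(2).

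* The uniform density.
* Every other beta density with both parameters at least $1$. If $m$ is the mode, then $1/W'$ is a positive multiple of
$$\frac{x(1-x)}{x-m}=\frac{m(1-m)}{x-m}+1-m-x .$$
* The exponential power densities $f\propto e^{-|x|^p}$, $p\ge1$, for which $1/|W'|\propto|x|^{1-p}$.
* The logistic and Gumbel densities, for which $1/|W'|$ equals $|\coth(x/2)|$ and $1/|1-e^{-x}|$, respectively.
* The densities $f\propto x^{\gamma-1}\exp(-\sum_{k=1}^Kc_kx^{p_k})$ on $(0,\infty)$, with $\gamma\ge1$, $c_k>0$ and $1\le p_k\le2$. Where $W'\ge0$, (1.4) holds because $W'''\le0$. Where $W'<0$, it holds because $h=xW'$ is negative, increasing and convex, and
$$x^4\{2(W'')^2-W'W'''\}=2x^2(h')^2-2xhh'-x^2hh''.$$
Theorem 4.6 also applies to these densities, with $p=\max_kp_k$.

For summands with different laws, take any $f\in\mathscr D$ and $\nu_1\ge\dots\ge\nu_n>0$. Let $X_i$ have density proportional to $f(x/\nu_i)^{\nu_i}$. These densities lie in $\mathscr D$, and the conjugates of their potentials are $\nu_iW^*$, so Theorem 5.1 applies. The choice $f(x)=xe^{-x}$ gives gamma summands with unequal shapes $1+\nu_i$, a case studied by Zhao [22].
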